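\documentclass[11pt, a4paper]{article}
\usepackage{amsmath, amssymb, amsthm}
\usepackage[cm]{fullpage}
\usepackage{natbib}
\usepackage{enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\tP}{\tilde{\Phi}}
\newcommand{\one}{\mathbf{1}}

\title{The exact excess risk of post-selection estimates of signal sizes\\ in Gaussian samples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{RTT} estimate the means selected by the Benjamini-Hochberg procedure by maximizing a truncated Gaussian likelihood. They bound the worst case risk of this estimator over sparsity balls by a constant multiple of the minimax risk. We find the exact constant, for every $\ell_r$ loss and every FDR level $q<1$. Under squared error it equals one precisely when $q\le 0.9279\ldots$.

We then find the exact asymptotic size of the \emph{difference} between the worst case risk and the minimax risk. For $k$ signals among $n$ coordinates, with $\log^2 n\ll k\ll n$, the best choice of level leaves an excess squared error of $(0.8878\ldots+o(1))k$. The corresponding figure for FDR hard thresholding is $2k$, and for FDR soft and firm thresholding the excess per signal is unbounded. The results cover nearly black, strong $\ell_p$ and weak $\ell_p$ balls, and allow correlated noise.
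\end{abstract}

\section{Introduction}\label{sec:intro}
A large study typically measures many effects, reports the few that look largest, and must then say how large they really are. The standard model for this situation is
\begin{equation}\label{eq:model}
y_i=\mu_i+z_i,\qquad z_i\sim N(0,1),\qquad i=1,\dots,n,
\end{equation}
with a sparse mean vector $\mu$. An observation that has been selected for its size tends to overstate its mean. This is the winner's curse.

\citet{RTT} correct for it in two steps. They select coordinates with the procedure of \citet{BH}, written $BH(q)$, and estimate each selected mean by maximum likelihood conditional on selection. Unselected means are estimated by zero. Their Theorem 5.1 bounds the worst case risk of this truncated Gaussian (TN) estimator by a multiple of the minimax risk $R_n$. For squared error and $q\le1/2$ the multiple is $2$. They conjecture that it can be lowered to the constants known for hard and soft thresholding.

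Many estimators are now known to have worst case risk $(1+o(1))R_n$, so the leading constant says little about which is best. We therefore study the excess over $R_n$ itself. Take squared error, independent noise and at most $k$ non-zero means, and put $\tau=\sqrt{2\log(n/k)}$, so that $R_n\sim k\tau^2$. Let
\[
c=\int_1^\infty(1-1/x)^2e^{-x}\,dx=0.07760\ldots
\]
We show that the TN estimator is asymptotically minimax exactly when $q\le1/(1+c)$. At a fixed level below this value its excess risk is asymptotic to
\[
\frac{2k\tau}{\sqrt{2\log\tau}}\,\log\frac{1-q}{1-(1+c)q}.
\]
At the vanishing level $q_n=\zeta\sqrt{2\log\tau}/\tau$ it is asymptotic to $2k(c\zeta-\log\zeta+2)$, which has minimum $(6+2\log c)k\approx0.888k$. This is less than half of the smallest excess available to FDR hard thresholding. The conditional likelihood correction thus gives a strict gain in worst case risk.

Section~\ref{sec:previous} reviews earlier work. Section~\ref{sec:rule} describes the estimator and isolates the two constants that govern its risk. Section~\ref{sec:risk} states the main theorem and compares the competing rules, and Section~\ref{sec:discussion} concludes. Proofs are in the appendices.

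\section{Previous work}\label{sec:previous}
Three lines of research bear on our result: conditional likelihood, adaptive thresholding and higher order minimax theory.

\subsection{Conditional likelihood after selection}
Truncated likelihoods were used against the winner's curse in genetics by, among others, \citet{ZP}. \citet{RTT} derived them for $BH(q)$ selection from the framework of \citet{LSST}. Their risk bound rests on the fact that the TN estimate lies between the soft and hard thresholding estimates. It applies to independent noise, to $\ell_r$ loss with $r\le2$, and to a restricted range of sparsity.

\subsection{Threshold estimators}
The first order minimax risk over sparsity balls is due to \citet{DJ}, \citet{J94b} and \citet{Zhang}. \citet{ABDJ} showed that hard thresholding at the $BH(q)$ threshold attains it adaptively when $q\le1/2$, and found the inflation factor for larger $q$. \citet{WZ} obtained related results for penalized estimators.

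\citet{JZ} proved that soft, firm and other Lipschitz threshold rules are asymptotically minimax under squared error for every $q<1$, over a very wide range of sparsity. The TN rule is not in their class, because its slope near the threshold is unbounded as the threshold grows. \citet{SC} proved asymptotic minimaxity of SLOPE. All of these results concern the leading constant.

\subsection{Beyond the leading constant}
\citet{J94a} gave a partial expansion of the minimax risk for sparse non-negative means, and showed that the best $\ell_1$ rule is not second order minimax. \citet{GWM} obtained the expansion $k\{\tau^2-(2+o(1))\tau\sqrt{2\log\tau}\}$ for strong signals, and showed that hard thresholding with known $k$ attains it while soft thresholding does not. \citet{Han} makes higher order comparisons among oracle calibrated shrinkage priors.

Both excess risks displayed in Section~\ref{sec:intro} lie inside the error term of this second order expansion. We know of no earlier determination of the excess risk of an FDR-based estimator.

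\section{Selection bias correction near the threshold}\label{sec:rule}
Write $\tP=1-\Phi$ and $t_j=\tP^{-1}(q_nj/2n)$ for real $j\in(0,n]$, where $q_n\in(0,1)$ is the FDR level. Order the data as $|y|_{(1)}\ge\dots\ge|y|_{(n)}$. Let $\hat k$ be the largest integer $j$ with $|y|_{(j)}\ge t_j$, and let $\hat t=t_{\hat k}$. If there is no such $j$, put $\hat k=0$ and $\hat t=\infty$. We consider estimators
\[
\hat\mu_i=\delta_{\hat t}(y_i),
\]
where $\delta_t$ is a threshold rule and $\delta_\infty=0$. The TN rule is zero for $|y|<t$. For $|y|\ge t$ it is the solution $\theta$ of
\begin{equation}\label{eq:mle}
y=m_t(\theta):=E_\theta\big[Y\,\big|\,|Y|\ge t\big]=\theta+\frac{\phi(t-\theta)-\phi(t+\theta)}{\tP(t-\theta)+\tP(t+\theta)},\qquad Y\sim N(\theta,1).
\end{equation}

A null observation that passes a high threshold $t$ does so by an amount of order $1/t$. The behaviour of a rule on this scale is therefore what matters. Call a family $(\delta_t)_{t>0}$ of odd measurable functions \emph{regular}, with \emph{profile} $\psi$, if the following hold for some constant $L$.
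\begin{enumerate}[(R1)]
\item $\delta_t(y)=0$ for $0\le y<t$, and $0\le y-\delta_t(y)\le\min\{y,L/(y-t)\}$ for $y\ge t$.
\item For each $y\ge0$, $\delta_t(y)$ is non-increasing in $t$.
\item $\delta_t(t+x/t)/t\to\psi(x)$ as $t\to\infty$, for almost every $x>0$.
\end{enumerate}
For $\ell_r$ loss we attach two constants to such a rule:
\begin{equation}\label{eq:cd}
c=\int_0^\infty\psi(x)^re^{-x}\,dx,\qquad d=\int_0^\infty\{1-\psi(x)\}^r\,dx .
\end{equation}
By (R1), $0<c\le1$, and $d$ is finite when $r>1$. A false discovery costs about $ct^r$ on average, while $d$ measures the cost of shrinking true signals that only just pass the threshold. Hard thresholding is regular, with $c=1$ and $d=0$.

The benchmark for this trade-off turns out to be
\begin{equation}\label{eq:D}
D_r=\int_{-\infty}^\infty\big(\Psi(x)-\one\{x<0\}\big)\,dx,\qquad \Psi(x)=\min_{0\le\alpha\le1}\{(1-\alpha)^r+e^{-x}\alpha^r\}.
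\end{equation}
For $r>1$ the minimizer is $\alpha^*(x)=1/(1+e^{-x/(r-1)})$, and $\Psi(x)=(1+e^{x/(r-1)})^{1-r}$. In particular $D_2=0$.

\section{The exact worst case risk on sparsity balls}\label{sec:risk}
In \eqref{eq:model} we allow $z\sim N(0,\Sigma)$ for any correlation matrix $\Sigma=\Sigma_n$, and write $\Lambda\ge1$ for its largest eigenvalue. The estimator does not use $\Sigma$. Fix $0\le p<r<\infty$, let $k=k_n$ be a positive real number, and put
\[
\tau=\sqrt{2\log(n/k)},\qquad a=\sqrt{2\log\tau}.
\]
The parameter space $\Theta_n$ is one of the following, each with an associated constant $u$:
\begin{enumerate}
\item the nearly black ball $\{\mu:\|\mu\|_0\le k\}$, with $p=0$ and $u=1$;
\item the weak $\ell_p$ ball $\{\mu:|\mu|_{(i)}\le\tau(k/i)^{1/p}\text{ for all }i\}$, with $p>0$ and $u=1-p/r$;
\item the strong $\ell_p$ ball $\{\mu:\sum_i|\mu_i|^p\le k\tau^p\}$, with $p>0$ and $u=1$.
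\end{enumerate}
These are the usual balls $\ell_0[\eta_n]$, $m_p[\eta_n]$ and $\ell_p[\eta_n]$, with $n\eta_n=k$ in the first case and $n\eta_n^p=k\tau^p$ in the others. Every radius $\eta_n\to0$ can be written in this way with $k/n\to0$.

Let $R_n$ be the minimax risk over $\Theta_n$ for the loss $\|\hat\mu-\mu\|_r^r$ under independent noise. Define the worst case risk and the relative excess risk by
\[
\tilde\rho=\sup_{\mu\in\Theta_n}\rho(\mu),\qquad \rho(\mu)=E_\mu\|\hat\mu-\mu\|_r^r,\qquad \mathcal E_n=\frac{\tilde\rho-R_n}{R_n}.
\]
Our standing assumption is
\begin{equation}\label{eq:A}
k/n\to0,\qquad \Lambda=o(k),\qquad q_n\to q\in[0,1),\qquad \log(1/q_n)=o(\tau^2).
\end{equation}
The symbol $\sim$ between two sequences means that their ratio tends to one.

\begin{theorem}\label{theo:risk}
Apply a regular rule with constants $c,d$ at the $BH(q_n)$ threshold. Assume \eqref{eq:A} and put $\kappa=cq/(1-q)$.
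\begin{enumerate}[(i)]
\item $\mathcal E_n\to u(\kappa-1)_+$. In particular, $\tilde\rho\sim R_n$ if and only if $q\le1/(1+c)$.
\item Suppose that $\Lambda\tau^4=o(k)$. If $0<\kappa<1$, then
\[
\mathcal E_n\sim\frac{r-p}{a\tau}\,\log\frac1{1-\kappa}.
\]
If $\kappa=1$, then $a\tau\,\mathcal E_n\to\infty$.
\item Suppose that $\Lambda\tau^4=o(k)$, $q=0$ and $r>1$. With $\zeta_n=q_n\tau/a$,
\[
\mathcal E_n\sim\frac{r-p}{\tau^2}\,\big(c\zeta_n-\log\zeta_n+d-D_r\big).
\]
The last factor is smallest at $\zeta_n=1/c$, where it equals $1+\log c+d-D_r>0$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:theorem}. The theorem applies to the TN estimator because of the following lemma, proved in Appendix~\ref{app:lemma}.

\begin{lemma}\label{lemma:profile}
The TN rule is regular, with $L=1$ and $\psi(x)=(1-1/x)_+$. Its constants are
\[
c=\int_1^\infty(1-1/x)^re^{-x}\,dx,\qquad d=\frac r{r-1}\quad(r>1).
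\]
\end{lemma}

\citet{RTT} assume that $\Lambda=1$, $r\le2$, $\eta_n^p\in[n^{-1}\log^5n,n^{-\delta}]$ and $q_n\ge\gamma/\log n$. Then $\tau^2\asymp\log n$ and $\tau^8=O(k)$, so \eqref{eq:A} and $\Lambda\tau^4=o(k)$ both hold. For hard thresholding, part (i) returns the factor $1+u(2q-1)_+/(1-q)$ of \citet{ABDJ}. Since $c<1$ for the TN rule, its factor is never larger, as \citet{RTT} expected, and it is strictly smaller for $q>1/2$. Unlike the rules of \citet{JZ}, however, the TN rule does not have factor one at every level. The critical level $1/(1+c)$ is $0.9279\ldots$ for $r=2$ and $0.8707\ldots$ for $r=1$.

Table~\ref{tab:compare} specializes the theorem to squared error on the nearly black ball. Its first row comes from \citet{JZ} and a short argument in Appendix~\ref{app:complements}.

\begin{table}[htb]
\centering
\renewcommand{\arraystretch}{1.7}
\begin{tabular}{lccc}
\hline
Rule & Minimax for & Excess at a fixed subcritical $q$ & Smallest excess\\
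\hline
Soft or firm & $q<1$ & at least $2ka\tau$ & at least $2ka\tau$\\
Hard & $q\le1/2$ & $\frac{2k\tau}{a}\log\frac{1-q}{1-2q}$ & $2k$\\
TN & $q\le0.9279\ldots$ & $\frac{2k\tau}{a}\log\frac{1-q}{1-(1+c)q}$ & $(6+2\log c)k\approx0.888k$\\
\hline
\end{tabular}
\caption{\emph{The excess $\tilde\rho-R_n$, up to factors $1+o(1)$, for $r=2$, $p=0$, independent noise and $\tau^4\ll k\ll n$. All rules use the Benjamini-Hochberg threshold, and $c=0.07760\ldots$. The last column is optimized over levels satisfying \eqref{eq:A}.}}
\label{tab:compare}
\end{table}

The optimal level depends on $k$, but only weakly. In the setting of the table, take
\[
q_n=c^{-1}\sqrt{\log\log n/\log n},
\]
which does not involve $k$. Then $c\zeta_n\sim g:=\tau/\sqrt{\log n}$ for $\log^3n\le k\le n^{0.95}$, and $g\in[\sqrt{0.1},\sqrt2]$. By part (iii), uniformly over this range,
\[
\tilde\rho-R_n=2k\{g-\log g+\log c+2+o(1)\}\le1.83k
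\]
for large $n$. A single TN estimator therefore beats FDR hard thresholding throughout the range, even when the latter is tuned with knowledge of $k$.

Finally, consider the role of $\Sigma$. The theorem holds for every admissible sequence $\Sigma_n$, including the identity. Hence $R_n$ is also asymptotic to the minimax risk when $\Sigma$ is unknown and subject only to a bound $\Lambda=o(k)$. We make no optimality claim for a known $\Sigma\ne I$. The condition $\Lambda=o(k)$ in part (i) is sharp: for any $\beta>0$ and $q>0$, Appendix~\ref{app:complements} constructs $\Sigma$ with $\Lambda=\lceil\beta k\rceil$ and
\begin{equation}\label{eq:sharp}
\liminf\mathcal E_n\ge ucq\beta>0 .
\end{equation}

\section{Discussion}\label{sec:discussion}
The TN rule moves from nearly complete shrinkage to relatively little shrinkage within a window of width of order $1/t$ above the threshold. False discoveries fall in this window, whereas most discovered signals lie beyond it. The rule therefore removes about $92\%$ of the squared error due to false discoveries, without the bias that soft thresholding imposes on every signal. Theorem~\ref{theo:risk} quantifies both the gain and its cost.

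Some cases remain open. We have not found the exact order of $\mathcal E_n$ when $\kappa=1$, when $q=0$ and $r\le1$, or when $k=O(\Lambda\tau^4)$. The expansions also converge slowly. The optimal level above exceeds one at practical sample sizes, so it should be read as an asymptotic statement and not as a tuning recommendation.

\appendix
\section{Proof of Lemma~\ref{lemma:profile}}\label{app:lemma}
Let $h=\phi/\tP$, so that $h(x)=E[Z\mid Z>x]$ for a standard Gaussian $Z$. Since ${\rm Var}(Z\mid Z>x)=1-h(x)\{h(x)-x\}$ is positive,
\begin{equation}\label{eq:hazard}
x_+\le h(x)\le\tfrac12\big(x+\sqrt{x^2+4}\big)\le1+x_+\qquad(x\in\mathbb R).
\end{equation}
The middle inequality is due to \citet{Birnbaum}. We also use the standard expansion $h(x)=x+(1+o(1))/x$ as $x\to\infty$.

\begin{proof}[Proof of Lemma~\ref{lemma:profile}]
As noted by \citet{RTT}, $m_t'$ is a conditional variance, so $m_t$ is strictly increasing. It is odd, and $m_t(\theta)\ge\theta$ for $\theta\ge0$ by \eqref{eq:mle}. Hence $0\le\delta_t(y)\le y$ for $y\ge t$.

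Discarding the lower tail raises the conditional mean, so $m_t(\theta)\le\theta+h(t-\theta)$. Let $\xi=y-t>0$ and $\theta=y-1/\xi$. Then $t-\theta=1/\xi-\xi$, and \eqref{eq:hazard} gives $h(t-\theta)\le1/\xi$. Thus $m_t(\theta)\le y$, that is, $\delta_t(y)\ge y-1/(y-t)$. This proves (R1).

For $\theta\ge0$ we have $m_t(\theta)=E_\theta[\,|Y|\tanh(\theta|Y|)\mid|Y|\ge t]$. This is non-decreasing in $t$, which gives (R2).

For (R3), fix $x>0$. By (R1), $\liminf\delta_t(t+x/t)/t\ge(1-1/x)_+$. Now fix $\alpha$ with $(1-1/x)_+<\alpha<1$. At $\theta=\alpha t$ the lower tail has conditional probability $O(e^{-2\alpha t^2})$, so
\[
m_t(\alpha t)=\alpha t+h((1-\alpha)t)+o(1/t)=t+\frac{1+o(1)}{(1-\alpha)t}.
\]
Since $1/(1-\alpha)>x$, this exceeds $t+x/t$ for large $t$. Hence $\delta_t(t+x/t)<\alpha t$, which proves (R3). The constants follow from \eqref{eq:cd}.
\end{proof}

\section{Proof of Theorem~\ref{theo:risk}}\label{app:theorem}
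The identity that defines $\hat k$ lets us charge the loss from false discoveries to the discovered signals, at about $\kappa\tau^r$ each. This reduces the worst case risk to a scalar maximum $W(t,\lambda)$. We show that the minimax risk is another value of the same function, and then compare the two values.

Locating $\hat k$ through the mean number of exceedances, and the shape of the least favourable vectors, follow \citet{ABDJ}. The lower bound for $R_n$ refines the independent blocks argument in \citet[Chapter 8]{Jbook}.

\subsection{Notation and basic estimates}
Estimates hold for large $n$, uniformly in $\mu\in\Theta_n$. Constants $C$ depend only on $p,r,q$ and the rule, and a subscript marks further dependence. A quantity is \emph{negligible} if it is $o(k\tau^{-A})$ for every $A$. Changing the signs of coordinates preserves $\Lambda$ and the loss, so in bounding $\rho(\mu)$ we take all $\mu_i\ge0$. Put
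\[
v=\frac{r-p}{u},\qquad M(w)=\frac{k\tau^pw^{r-p}}{u},\qquad \kappa_n=\frac{cq_n}{1-q_n}.
\]
Thus $v=r-p$ for the strong ball and $v=r$ otherwise. On each ball, for every $w>0$,
\begin{equation}\label{eq:ball}
\#\{i:\mu_i\ge w\}\le k(\tau/w)^p,\qquad \sum_i(\mu_i\wedge w)^r\le M(w).
\end{equation}
For the weak ball, the second bound follows from $\int_0^\infty\min\{w,\tau(k/x)^{1/p}\}^rdx=M(w)$.

By \eqref{eq:A}, $t_j\sim\tau$ whenever $\log(j/k)=O(\log\tau)$. Integrating \eqref{eq:hazard} gives
\begin{align}
t-t'&=(1+o(1))\,\tau^{-1}\log\{\tP(t')/\tP(t)\}&&\text{if }t\sim t'\sim\tau,\label{eq:quantile}\\
\tP(x+\xi)&\sim\tP(x)&&\text{uniformly in }x\le2a,\text{ if }\xi=o(1/a).\label{eq:shift}
\end{align}

Split the coordinates into $S=\{i:\mu_i\le\tau^{-2}\}$ and its complement $B$, and let $B_1=\{i:\mu_i>\tau/2\}$. By \eqref{eq:ball}, $|B|\le k\tau^{3p}=o(n)$ and $|B_1|\le2^pk$. If $t\sim\tau$ and $i\in B\setminus B_1$, then $P(|y_i|\ge t)+\phi(t-\mu_i)\le e^{-\tau^2/10}$. The sum of these terms is negligible.

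Coordinates in $S$ behave like nulls. For $i\in S$ and $t\sim\tau$, the density of $t(|y_i|-t)$ at $x>0$ is
\[
\frac{2\phi(t)}{t}\,e^{-x-x^2/(2t^2)}\,e^{-\mu_i^2/2}\cosh\{\mu_i(t+x/t)\}.
\]
After division by $2\tP(t)$ this tends to $e^{-x}$ and is at most $Ce^{-x/2}$. Let $f_i$ be either $|\delta_t(y_i)|^r$ or $(|\delta_t(y_i)|+1)^r\one\{|y_i|\ge t\}$. Dominated convergence with (R1) and (R3) gives
\begin{equation}\label{eq:null}
P(|y_i|\ge t)\sim2\tP(t),\qquad Ef_i\sim2c\tau^r\tP(t),\qquad Ef_i^2\le C\tau^{2r}\tP(t).
\end{equation}

To handle dependence we use the following case of Theorem 1(i) of \citet{CDP}. If $z\sim N(0,\Sigma)$ has unit variances and $\Sigma\preceq\Lambda I$, then
\[
E\prod_iF_i(z_i)\le\prod_i\{EF_i(z_i)^\Lambda\}^{1/\Lambda}
\]
for all non-negative measurable $F_i$. Take $F_i=e^{\vartheta g_i}$ with $g_i$ bounded, and compare second order terms as $\vartheta\to0$. This gives
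\begin{equation}\label{eq:var}
{\rm Var}\sum_ig_i(z_i)\le\Lambda\sum_i{\rm Var}\,g_i(z_i),
\end{equation}
which extends to square integrable $g_i$ by truncation. For $N(t)=\#\{i:|y_i|\ge t\}$ and $\vartheta>0$, the same inequality gives
\begin{equation}\label{eq:mgf}
Ee^{\vartheta N(t)/\Lambda}\le\exp\{(e^\vartheta-1)EN(t)/\Lambda\}.
\end{equation}
Note that $N(\hat t)=\hat k$. Note also that $N(t_J)\ge J$ implies $\hat k\ge J$, for any real $J\in(0,n]$. Put $H(j)=EN(t_j)$.

\begin{lemma}\label{lemma:location}
Let $0<\gamma<1$ and $0<J\le n$, with no restriction on $\Lambda$.
\begin{enumerate}[(a)]
\item If $H(J)\ge(1+\gamma)J$, then $P(\hat k<J)\le C_\gamma\Lambda/J$.
\item If $H(J)\le(1-\gamma)J$, then $P(\hat k\ge j)\le C_\gamma e^{-j/(C_\gamma\Lambda)}$ for all $j\ge J$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (a) is Chebyshev's inequality, since ${\rm Var}\,N(t_J)\le\Lambda H(J)$.

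For (b), the ratio $P(|y_i|\ge t)/2\tP(t)=E[e^{-\mu_i^2/2}\cosh(\mu_iZ)\mid|Z|\ge t]$ is non-decreasing in $t$. Hence $H(j)/j$ is non-increasing. Let $\beta=1+\gamma/2$ and $j\ge J$. If $j\le\hat k\le\beta j$, then $N(t_{\beta j\wedge n})\ge j$, while the mean of this count is at most $(1-\gamma/2)j$. By \eqref{eq:mgf} with $\vartheta$ small, this event has probability at most $e^{-j/(C_\gamma\Lambda)}$. Summing over $j,\beta j,\beta^2j,\dots$ proves the claim for $j\ge\Lambda$. For $j<\Lambda$ it is trivial.
\end{proof}

Fix $\bar J=2^{p+2}k/(1-q)$ and $\underline t=t_{\bar J}$. By \eqref{eq:null}, $H(\bar J)\le(q+o(1))\bar J+(2^p+o(1))k\le\frac12(1+q)\bar J$. Lemma~\ref{lemma:location} then gives
\begin{equation}\label{eq:overshoot}
P(\hat k\ge j)\le Ce^{-j/(C\Lambda)}\quad(j\ge\bar J),\qquad E\big[\hat k\,\one\{\hat k>\bar J\}\big]\le C\Lambda .
\end{equation}

\subsection{A risk bound at each mean vector}
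Define
\[
G_t(\mu)=\sum_i\mu_i^r\Phi(t-\mu_i),\qquad V(t)=\int_t^{t+1}\{y-\delta_t(y)\}^r\,dy .
\]
After the substitution $y=t+x/t$, the integrand of $V(t)/t^{r-1}$ is at most $\min(2,L/x)^r$. Hence, as $t\to\infty$,
\begin{equation}\label{eq:V}
V(t)=(d+o(1))t^{r-1}\quad(r>1),\qquad V(t)=O(\log t)\quad(r\le1).
\end{equation}

\begin{lemma}\label{lemma:master}
Fix a small $\epsilon>0$. Let $k\tau^{-2}\le J\le k$ and $t=t_J$. Then
\begin{align*}
\rho(\mu)\le{}&G_t(\mu)+\big\{(1+C\epsilon)\kappa_n\tau^r+C_\epsilon(\log\tau)^r\big\}\sum_{i\in B}P(|y_i|\ge\underline t)
+(1+\epsilon)V(t)\sum_{i\in B}\phi\big((t-\mu_i)_+\big)\\
&+CJ\tau^rP(\hat k<J)+C_\epsilon\tau^r\big(\sqrt{\Lambda k}+k\tau^{-3}\big).
\end{align*}
\end{lemma}
\begin{proof}
Let $U=\sum_i\mu_i^r\one\{y_i<t\}$, so that $EU=G_t(\mu)$. Let $T=\sum_i|z_i|^r\one\{|z_i|>2\tau\}$, which has negligible mean.

\emph{A crude bound.} By (R1), $|\hat\mu_i-y_i|\le(|y_i|\wedge\hat t)+\sqrt L$. By the definition of $\hat k$, $|y|_{(l)}\wedge\hat t\le t_l$ for every $l$. If $j\ge k\tau^{-2}$ and $l\le j$, then $t_l^2\le2\log(n/q_nl)\le2\tau^2+2\log(j/l)$. Summing over $l\le j$ shows that the loss on any set of at most $j$ coordinates is at most $C(j\tau^r+T)$.

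If $\hat k<J$, then $N(t)<J$ and every coordinate with $|y_i|<t$ is estimated by zero. The loss is then at most $U+C(J\tau^r+T)$. If $\hat k>\bar J$, every unselected coordinate has $y_i<t$, and the loss is at most $U+C(\hat k\tau^r+T)$. The term $\hat k\tau^r$ is controlled by \eqref{eq:overshoot}. It remains to treat $J\le\hat k\le\bar J$, in which case $\underline t\le\hat t\le t$.

\emph{Coordinates in $S$.} Let $N_S$ and $N_B$ count exceedances in $S$ and $B$. Put
\[
Q(t')=\sum_{i\in S}(|\delta_{t'}(y_i)|+1)^r\one\{|y_i|\ge t'\},
\]
which is non-increasing in $t'$ by (R2). The selected coordinates of $S$ contribute at most $Q(\hat t)$ to the loss, and the others are counted in $U$.

Consider the grid of points $j=(1+\epsilon)^lJ\le2\bar J$, $l\ge0$, and let
\[
\Xi=\sum_j\big\{|N_S(t_j)-EN_S(t_j)|+\tau^{-r}|Q(t_j)-EQ(t_j)|\big\}.
\]
By \eqref{eq:null} and \eqref{eq:var}, $E\Xi\le C\sum_j\sqrt{\Lambda j}\le C_\epsilon\sqrt{\Lambda k}$. Rounding $\hat k$ up to the grid and using \eqref{eq:null} gives
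\[
N_S(\hat t)\le(1+2\epsilon)q_n\hat k+\Xi,\qquad Q(\hat t)\le\tau^r\{(1+2\epsilon)cq_n\hat k+\Xi\}.
\]
Also $\hat k=N(\hat t)\le N_S(\hat t)+N_B(\underline t)$. Eliminating $\hat k$ yields
\[
Q(\hat t)\le\tau^r\{(1+C\epsilon)\kappa_nN_B(\underline t)+C\Xi\}.
\]

\emph{Coordinates in $B$.} The estimate $\hat\mu_i$ lies between $0$ and $y_i$, so its loss is at most $\max(\mu_i^r,|z_i|^r)$. It is zero if $|y_i|<\underline t$, and it lies in $[\delta_t(y_i),y_i]$ if $y_i\ge t$. Therefore
\[
|\hat\mu_i-\mu_i|^r\le\mu_i^r\one\{y_i<t\}+C_\epsilon|z_i|^r\one\{|y_i|\ge\underline t\}+(1+\epsilon)\{y_i-\delta_t(y_i)\}^r\one\{y_i\ge t\}.
\]
The first term is counted in $U$. For the second,
\[
E|z_i|^r\one\{|y_i|\ge\underline t\}\le(\log\tau)^rP(|y_i|\ge\underline t)+E|Z|^r\one\{|Z|>\log\tau\},
\]
and the last term has a negligible sum over $B$. For the third, split at $y_i=t+1$ and use (R1):
\[
E\{y_i-\delta_t(y_i)\}^r\one\{y_i\ge t\}\le V(t)\phi\big((t-\mu_i)_+\big)+L^rP(y_i\ge t).
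\]
Adding these bounds proves the lemma.
\end{proof}

\subsection{A scalar extremal problem}
Define
\[
\nu_t(\mu)=\tau^{-r}\sum_{i\in B_1}(\mu_i\wedge t)^r\tP(t-\mu_i),\qquad
W(t,\lambda)=\max_{0\le x\le t}M(t-x)\exp\{-u(1-\lambda)\tP(x)\}.
\]
The quantity $\nu_t$ is essentially the expected number of discovered signals. Precisely, if $t\sim\tau$ and $t'-t=O(\log\tau/\tau)$, then
\begin{equation}\label{eq:nu}
\sum_{i\in B}P(|y_i|\ge t')=(1+o(1))\nu_t+O(k\tau^{-3}),\qquad
\sum_{i\in B}\phi\big((t-\mu_i)_+\big)\le(1+o(1))a\nu_t+o(k/\tau).
\end{equation}
To see this, discard $B\setminus B_1$ and the lower tails, which are negligible, and put $x_i=t-\mu_i$. In the first relation, each $i$ with $x_i>2a$ contributes $O(\tau^{-4})$ to both sides. For the other $i$ we have $\mu_i\wedge t\sim\tau$, and \eqref{eq:shift} applies. In the second relation, each $i$ with $x_i>a+1$ contributes $o(1/\tau)$. For the other $i$, $\phi((x_i)_+)\le(a+2)\tP(x_i)$ by \eqref{eq:hazard}.

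\begin{lemma}\label{lemma:W}
Let $t\sim t'\sim\tau$, and let $\lambda,\lambda'$ lie in a fixed compact subset of $[-1,1)$.
\begin{enumerate}[(a)]
\item $W(t,\lambda)\sim k\tau^r/u$. Every maximizer $x$ satisfies $x\sim a$ and $\phi(x)\sim a\tP(x)\sim v/\{(1-\lambda)\tau\}$.
\item $\displaystyle\log\frac{W(t',\lambda')}{W(t,\lambda)}=(1+o(1))\frac{r-p}{\tau}(t'-t)+(1+o(1))\frac{r-p}{a\tau}\log\frac{1-\lambda}{1-\lambda'}$.
\item $G_t(\mu)+\lambda\tau^r\nu_t(\mu)\le W(t,\lambda)$ for every $\mu\in\Theta_n$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Taking $x=a$ shows that $W\sim M(t)$. So any maximizer has $x\to\infty$ and $x=o(\tau)$. It is therefore interior, and it solves $(1-\lambda)\phi(x)=v/(t-x)$. The claims follow.

(b) As a maximum of smooth functions over $0\le x\le\tau/2$, $\log W$ is Lipschitz in each variable. Wherever they exist, its partial derivatives are $(r-p)/(t-x)$ and $u\tP(x)$, with $x$ a maximizer. Insert (a) and integrate in one variable at a time.

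(c) Define $b$ by $M(b)=W(t,\lambda)$. Then $b\sim\tau$ and $b^v=\max_x(t-x)^ve^{-(1-\lambda)\tP(x)}$. The left side of (c) is $\sum_ig(\mu_i)$, where
\[
g(w)=w^r\Phi(t-w)+\lambda(w\wedge t)^r\tP(t-w)\one\{w>\tau/2\}.
\]
Clearly $g(w)\le w^r$. We claim that also $g(w)\le w^{r-v}b^v$ for $w>0$. For $w\le\tau/2$ this holds because $w\le b$. For $\tau/2<w\le t$ we have $g(w)=w^r\{1-(1-\lambda)\tP(t-w)\}$, and it follows from $1-\xi\le e^{-\xi}$. For $w>t$ we use $v\le r$ to get
\[
w^{v-r}g(w)\le w^v\tP(w-t)+\lambda_+t^v\Phi(w-t)\le t^v\Big\{\frac{1+\lambda_+}2+o(1)\Big\}\le b^v .
\]
On the strong ball, $\sum_ig(\mu_i)\le b^{r-p}\sum_i\mu_i^p\le M(b)$. On the other balls, $g(w)\le(w\wedge b)^r$ and \eqref{eq:ball} applies.
\end{proof}

\subsection{Least favourable vectors and the minimax risk}
For $w\in[\tau/2,2\tau]$ let $K=\lfloor k(\tau/w)^p\rfloor$ and $\chi=3p/(r-p)$. Define $\mu^w\in\Theta_n$ by $\mu^w_i=w$ for $i\le K$. For the weak ball only, also set $\mu_i^w=\tau(k/i)^{1/p}$ for $K<i\le k\tau^\chi$, and call these the \emph{tail entries}. All other entries are zero, and there are $(1-o(1))n$ of them. Comparison with an integral gives
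\begin{equation}\label{eq:lf}
Kw^r=uM(w)\{1+O(1/k)\},\qquad \|\mu^w\|_r^r=M(w)\{1+O(1/k+\tau^{-3})\}.
\end{equation}

Suppose that $w\sim t\sim\tau$ and $\tP(t-w)=O(1/(a\tau))$. Any unit interval above $\tau/2$ contains at most $1+Ck/\tau$ tail entries, and $\tP(x+l)\le e^{-l^2/2}\tP(x)$ for $x,l\ge0$. The tail entries below $\tau/2$ contribute negligibly to the following sum, so
\begin{equation}\label{eq:tail}
\sum_{\text{tail entries}}P(|y_i|\ge t)\le C(1+k/\tau)\tP(t-w)+o(k\tau^{-2})=O(1)+o(k\tau^{-2}).
\end{equation}

Define the reference threshold $s$ by
\[
2n\tP(s)=vk/\tau^2 .
\]
Then $s=\tau+O(\log\tau/\tau)$ and $2n\phi(s)\sim vk/\tau$.

\begin{lemma}\label{lemma:minimax}
$R_n\ge W(s+D_r/\tau,0)\{1-o(\tau^{-2})-O(1/k)\}$.
\end{lemma}
\begin{proof}
The function $\Psi$ in \eqref{eq:D} is non-increasing and at most $\min(1,e^{-\xi})$ at $\xi$. For $\xi<0$, treating $\alpha\ge e^{\xi/r}$ and $\alpha<e^{\xi/r}$ separately shows that $\Psi(\xi)\ge(1-e^{\xi/r})^r$. Hence
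\begin{equation}\label{eq:Psi}
|\Psi(\xi)-\one\{\xi<0\}|\le Ce^{-|\xi|/C}.
\end{equation}

\emph{The prior.} Let $x$ be a maximizer for $W(s+D_r/\tau,0)$, and let $w=s+D_r/\tau-x$. Then $w=\tau-(1+o(1))a$ and $K\sim k$. Give each non-zero entry of $\mu^w$ its own block of coordinates, and place it uniformly at random in that block, independently across blocks. The first $K$ entries get blocks of size $\lfloor(1-1/a)n/K\rfloor$ and independent fair signs. The tail entries get blocks of size $\lfloor n/(ak\tau^\chi)\rfloor$ and positive signs. The blocks fit into $n$ coordinates, and the prior is supported on $\Theta_n$. So $R_n$ is at least the sum of the Bayes risks of the blocks.

Consider a block of size $m+1$ whose entry has magnitude $b\le w$. Here $\log m=\tau^2/2+O(\log\tau)$. Suppose that a coordinate has posterior probability $\pi$ of equalling $b$ (or of equalling $-b$), and $\pi_0$ of equalling zero. Then any estimate of it has posterior loss at least $\pi b^r\Psi(\log(\pi/\pi_0))$. We sum this over the block and take expectations. In a signed block we use, at each coordinate, the sign of its observation. The Bayes risk is then at least
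\begin{align*}
&w^rE\big[\Psi\big(wY-w^2/2-\log(X_++X_-)\big)\one\{Y>0\}\big]&&\text{for a signed block},\\
&b^rE\,\Psi\big(bY-b^2/2-\log X_+\big)&&\text{for a tail block}.
\end{align*}
Here $Y\sim N(b,1)$ and $X_\pm=\sum_{j\le m}e^{\pm bZ_j-b^2/2}$, where the $Z_j$ are standard Gaussian and all variables are independent.

Restrict the terms of $X_\pm$ to $\pm Z_j\le b+\sqrt a$. Each restricted term has mean $\Phi(\sqrt a)\to1$ and is at most $e^{(w+\sqrt a)^2/2}\le me^{-\tau}$. By Chebyshev's inequality, $X_\pm\ge\{\Phi(\sqrt a)-1/\tau\}m$ except with probability $O(\tau^2e^{-\tau})$. We work on this event, which is independent of $Y$.

\emph{Signed blocks.} Here $m\sim n/k$, and Lemma~\ref{lemma:W}(a) gives
\[
e^{ws-w^2/2}=\phi(s-w)/\phi(s)\sim2n/k\sim2m .
\]
So the argument of $\Psi$ is at most $w(Y-s_1)$, for a deterministic $s_1=s+o(1/\tau)$. By \eqref{eq:Psi} and dominated convergence,
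\begin{align*}
E\Psi(w(Y-s_1))&=\Phi(s_1-w)+\frac1w\int\big(\Psi(\xi)-\one\{\xi<0\}\big)\phi(s_1-w+\xi/w)\,d\xi\\
&=\Phi(s_1-w)+(D_r+o(1))\frac{\phi(x)}\tau=\Phi(x)+o(\tau^{-2}).
\end{align*}
The last step uses $s_1-w=x-(D_r+o(1))/\tau$ and $\phi(x)=O(1/\tau)$. Since $P(Y\le0)=o(\tau^{-2})$, each signed block has Bayes risk at least $w^r\{\Phi(x)-o(\tau^{-2})\}$.

\emph{Tail blocks.} Let $s_2=\tau-\tau^{-1/2}$. If $|Y|<s_2$, the argument of $\Psi$ is at most $Y^2/2-\log(m/2)\le-\sqrt\tau/2$. By \eqref{eq:Psi}, the Bayes risk is at least $b^r\{P(|Y|<s_2)-o(\tau^{-2})\}$. By \eqref{eq:shift}, $\tP(s_2-w)\sim\tP(x)$, so \eqref{eq:tail} applies with $t=s_2$.

Summing over blocks and using \eqref{eq:lf}, we obtain $R_n\ge M(w)\{1-u\tP(x)-o(\tau^{-2})-O(1/k)\}$. This is the claim, because $\tP(x)^2=o(\tau^{-2})$.
\end{proof}

\subsection{Proof of part (i)}
We first show that
\begin{equation}\label{eq:first}
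\tilde\rho/(k\tau^r)\to1/u+(\kappa-1)_+ .
\end{equation}

\emph{Upper bound.} Apply Lemma~\ref{lemma:master} with $J=\epsilon k$. Both sums over $B$ are $O(k)$, and $V(t)=o(\tau^r)$. Hence
\[
\rho(\mu)\le G_t(\mu)+(1+C\epsilon)\kappa\tau^r\sum_{i\in B}P(|y_i|\ge\underline t)+C\epsilon k\tau^r .
\]
Put $b=(1-\epsilon)\tau$ and $\bar\kappa=\max\{1,(1+C\epsilon)\kappa\}$. Coordinates with $\mu_i\le b$ contribute at most $\mu_i^r$ each, up to a negligible total. By \eqref{eq:quantile}, $t-\underline t\to0$. So for $\mu_i>b$ we have, uniformly,
\[
P(|y_i|\ge\underline t)=\tP(t-\mu_i)+o(1),\qquad \mu_i^r\Phi(t-\mu_i)\le\tau^r\{\Phi(t-\mu_i)+o(1)\}.
\]
(For the second bound, split at $\mu_i=t+\sqrt\tau$.) Each such coordinate contributes at most $(\bar\kappa+o(1))\tau^r$. By \eqref{eq:ball},
\[
\rho(\mu)\le M(b)+(\bar\kappa\tau^r-b^r)k(1-\epsilon)^{-p}+C\epsilon k\tau^r .
\]
Letting $\epsilon\to0$ gives the upper bound in \eqref{eq:first}.

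\emph{Lower bound.} By \eqref{eq:overshoot}, $P(\hat t\ge\underline t)\to1$. So any coordinate with $\mu_i\le b$ is estimated by zero with probability $1-o(1)$, uniformly. In particular, $\rho(\mu^b)\ge(1-o(1))M(b)$.

Next take $\mu=\mu^w$ with $w=(1+\epsilon)\tau$, and let $J=(1-\epsilon)K/(1-q)$. Then $H(J)\ge(1-o(1))(q_nJ+K)$, so $P(\hat k\ge J)\to1$ by Lemma~\ref{lemma:location}. Put $Q_0(t)=\sum_{i:\mu_i=0}|\delta_t(y_i)|^r$. On any event $\Omega\subseteq\{\hat k\ge J\}$, the loss on the zero entries is at least $Q_0(t_J)$. If $P(\Omega)\to1$, then \eqref{eq:null} and \eqref{eq:var} give
\begin{equation}\label{eq:Q0}
E[Q_0(t_J)\one_\Omega]\ge P(\Omega)EQ_0(t_J)-\sqrt{{\rm Var}\,Q_0(t_J)}\ge(c-o(1))q_nJ\tau^r-C\tau^r\sqrt{\Lambda J}.
\end{equation}
The tail entries below $b$ add $(1-u-o(1))M(b)$. Letting $\epsilon\to0$, the two vectors give $\liminf\tilde\rho/(k\tau^r)\ge\max\{1/u,\ \kappa+1/u-1\}$. This proves \eqref{eq:first}.

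Lemma~\ref{lemma:minimax} gives $R_n\ge(1-o(1))k\tau^r/u$. Applying \eqref{eq:first} with $\Sigma=I$ and a small fixed level gives the reverse inequality. Thus $R_n\sim k\tau^r/u$, and part (i) follows. \qed

\subsection{The worst case risk to higher order}
Assume now that $\Lambda\tau^4=o(k)$. If $r>1$, put $\omega=a/\tau$. If $r\le1$, put $\omega=1$ and read $d$ as $0$. In both cases, \eqref{eq:V} gives, for $t\sim\tau$,
\begin{equation}\label{eq:omega}
aV(t)=(d+o(1))\omega\tau^r,\qquad(\log\tau)^r=o(\omega\tau^r).
\end{equation}
For $\kappa<1$ define
\[
\lambda_n=\kappa_n+d\omega,\qquad \Delta_n=\frac{\kappa_n+\omega}{a\tau},\qquad \nu_*=\frac{vk}{(1-\kappa)a\tau},\qquad j_*=\frac{\nu_*}{1-q},\qquad t_*=t_{j_*}.
\]
Note that $\lambda_n\to\kappa$ and $\tau^{-2}\le\Delta_n\le C/(a\tau)$.

\begin{lemma}\label{lemma:sharp}
If $\kappa<1$, then $\tilde\rho=W(t_*,\lambda_n)\{1+o(\Delta_n)\}$.
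\end{lemma}
\begin{proof}
\emph{Upper bound.} Let $J$ be a fixed positive multiple of $j_*$, and let $t=t_J$. By \eqref{eq:quantile}, $t-\underline t=O(\log\tau/\tau)$. Lemma~\ref{lemma:master}, \eqref{eq:nu} and \eqref{eq:omega} give
\begin{equation}\label{eq:reduced}
\rho(\mu)\le G_t(\mu)+\lambda_n^\epsilon\tau^r\nu_t(\mu)+CJ\tau^rP(\hat k<J)+o(k\tau^r\Delta_n),
\end{equation}
where $\lambda_n^\epsilon=\lambda_n+C\epsilon(\kappa_n+\omega)$. For small $\epsilon$, $\lambda_n^\epsilon$ is bounded away from one.

It suffices to bound $\rho$ along an arbitrary sequence $\mu=\mu^{(n)}\in\Theta_n$. Passing to a subsequence, we may assume that $\nu_{t_*}(\mu)/\nu_*\to\beta\in[0,\infty]$. By \eqref{eq:nu} and \eqref{eq:null}, we then have $\nu_t(\mu)/\nu_*\to\beta$ and
\[
H(J)=(1+o(1))\{q_nJ+\nu_{t_*}(\mu)\}+o(j_*).
\]
If $\beta>0$, choose $J=(1-\epsilon)(\beta\wedge1)j_*$. Then $\liminf H(J)/J>1$, so $JP(\hat k<J)\le C_\epsilon\Lambda=o(k\Delta_n)$ by Lemma~\ref{lemma:location}. If $\beta=0$, choose $J=\epsilon j_*$, so that $JP(\hat k<J)\le C\epsilon\nu_*$.

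Suppose first that $\beta\ge1$. Then $0\le t-t_*\le C\epsilon/\tau$. By \eqref{eq:reduced} and Lemma~\ref{lemma:W}(b) and (c),
\[
\rho(\mu)\le W(t,\lambda_n^\epsilon)+o(k\tau^r\Delta_n)\le W(t_*,\lambda_n)(1+C\epsilon\Delta_n).
\]

Suppose next that $\beta<1$. For $\gamma\in(0,1)$, Lemma~\ref{lemma:W}(c) gives
\[
G_t+\lambda_n^\epsilon\tau^r\nu_t\le W(t,\kappa-\gamma)+(\lambda_n^\epsilon-\kappa+\gamma)\tau^r\nu_t .
\]
Since $t-t_*=O(1/\tau)$, Lemma~\ref{lemma:W}(b) and \eqref{eq:reduced} yield
\[
\limsup\frac{\rho(\mu)-W(t_*,\lambda_n)}{\tau^r\nu_*}\le\gamma\beta-(1-\kappa)\log\Big(1+\frac\gamma{1-\kappa}\Big)+C\epsilon .
\]
The right side is negative if $\gamma$, and then $\epsilon$, is small. So $\rho(\mu)\le W(t_*,\lambda_n)$ eventually. This proves the upper bound.

\emph{Lower bound.} Let $x$ be a maximizer for $W(t_*,\lambda_n)$. Put $\theta=\tP(x)$, $w=t_*-x$ and $\mu=\mu^w$. By Lemma~\ref{lemma:W}(a), $K\theta\sim k\theta\sim\nu_*$ and $\phi(x)\sim a\theta$. Let $J^\pm=(1\pm\epsilon)j_*$, so that $|t_{J^\pm}-t_*|\le C\epsilon/\tau$. By \eqref{eq:shift} and \eqref{eq:tail},
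\[
H(J^\pm)/J^\pm\to q+(1-q)/(1\pm\epsilon).
\]
By Lemma~\ref{lemma:location}, the event $\Omega=\{J^-\le\hat k\le J^+\}$ has $P(\Omega^c)\le C_\epsilon\Lambda/j_*=o(\tau^{-2})$.

Write $t=t_{J^+}$. On $\Omega$, (R2) shows that the loss is at least
\begin{equation}\label{eq:three}
\sum_i\mu_i^r\one\{|y_i|<t\}+\sum_{i\le K}\{w-\delta_t(y_i)\}_+^r\one\{y_i\ge t\}+Q_0(t_{J^-}).
\end{equation}
The first two sums together are at most $\|\mu\|_r^r=O(k\tau^r)$. Restricting them to $\Omega$ therefore changes their mean by $o(k\tau^{r-2})$.

We have $\tP(t-w)\le\theta+C\epsilon\tau^{-2}$. By \eqref{eq:lf} and \eqref{eq:tail}, the first sum has mean at least $M(w)(1-u\theta-C\epsilon\tau^{-2})$.

If $r>1$, the second sum has mean
\[
Kt^{r-1}\int_0^\infty\Big\{\frac{w-\delta_t(t+\xi/t)}t\Big\}_+^r\phi(t-w+\xi/t)\,d\xi\ \ge\ (d-o(1))k\tau^{r-1}\phi(x)=(d-o(1))\omega\theta k\tau^r .
\]
Here we used Fatou's lemma, (R3), and $\phi(t-w+\xi/t)/\phi(x)\to1$ for each $\xi$. If $r\le1$, we drop this sum.

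By \eqref{eq:Q0}, the third term contributes at least $(1-\epsilon-o(1))\kappa_n\theta k\tau^r-o(k\tau^{r-2})$.

Since $k\tau^r\sim uM(w)$ and $\theta^2=o(\tau^{-2})$, the three bounds add up to
\[
\rho(\mu)\ge M(w)\{1-u(1-\lambda_n)\theta-C\epsilon\Delta_n\}\ge W(t_*,\lambda_n)(1-C\epsilon\Delta_n).
\]
As $\epsilon$ is arbitrary, the lemma follows.
\end{proof}

\subsection{Proof of parts (ii) and (iii)}
Let $\kappa<1$ and $\zeta_n=q_n\tau/a$. By the definitions of $t_*$ and $s$, $\tP(t_*)/\tP(s)=\zeta_n/\{(1-q)(1-\kappa)\}$. Lemma~\ref{lemma:sharp}, Lemma~\ref{lemma:W}(b) and \eqref{eq:quantile} give
\begin{equation}\label{eq:expansion}
\log\frac{\tilde\rho}{W(s,0)}=(1+o(1))\frac{r-p}{a\tau}\log\frac1{1-\lambda_n}-(1+o(1))\frac{r-p}{\tau^2}\log\frac{\zeta_n}{(1-q)(1-\kappa)}+o(\Delta_n).
\end{equation}

\emph{Part (ii).} Applying \eqref{eq:expansion} with $\Sigma=I$ and level $a/\tau$ bounds $R_n$ from above. Lemma~\ref{lemma:minimax} bounds it from below. Together they give
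\begin{equation}\label{eq:Rcoarse}
R_n=W(s,0)\{1+o(1/(a\tau))\}.
\end{equation}
If $0<\kappa<1$, then $\log\zeta_n=O(\log\tau)$, so the last two terms of \eqref{eq:expansion} are $o(1/(a\tau))$. This proves the first claim.

If $\kappa=1$, fix $\lambda\in(0,1)$. Repeat the lower bound of Lemma~\ref{lemma:sharp}, with $\lambda$ in place of $\kappa$ in the definition of $\nu_*$, and with $x$ a maximizer for $W(t_*,\lambda)$. Drop the second sum in \eqref{eq:three}. For $\epsilon<1-\lambda$, the third term contributes at least $\lambda\theta k\tau^r$. Thus $\tilde\rho\ge W(t_*,\lambda)\{1-o(1/(a\tau))\}$. By Lemma~\ref{lemma:W}(b) and \eqref{eq:Rcoarse}, $\liminf a\tau\mathcal E_n\ge(r-p)\log\{1/(1-\lambda)\}$. Let $\lambda\uparrow1$.

\emph{Part (iii).} Now $q=0$ and $r>1$, so $\lambda_n=\{(c+o(1))\zeta_n+d\}a/\tau\to0$. Then \eqref{eq:expansion} becomes
\begin{equation}\label{eq:fine}
\log\frac{\tilde\rho}{W(s,0)}=\frac{r-p}{\tau^2}\big\{c\zeta_n-\log\zeta_n+d+o(1+\zeta_n+|\log\zeta_n|)\big\}.
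\end{equation}
Extend $\psi$ by zero to $(-\infty,0]$, and write $\psi_\zeta(x)=\psi(x+\log\zeta)$. A change of variables gives
\begin{equation}\label{eq:variational}
c\zeta-\log\zeta+d=\int_{-\infty}^\infty\big[\{1-\psi_\zeta(x)\}^r+e^{-x}\psi_\zeta(x)^r-\one\{x<0\}\big]dx>D_r .
\end{equation}
The inequality follows from \eqref{eq:D}. It is strict because $\psi_\zeta$ vanishes on a half-line, whereas the unique minimizer $\alpha^*$ is positive.

The value $D_r$ can nevertheless be approached. For $A>0$, let $\psi(x)=\alpha^*(x-A)$ on $(0,2A)$ and $\psi=1$ on $[2A,\infty)$. The odd rule given by $\delta_t(y)=y\,\psi(y(y-t))$ for $y\ge0$ is regular, with this profile and $L=2A$. For $\zeta=e^A$, the integral in \eqref{eq:variational} equals
\[
\int_{-A}^A\big(\Psi(x)-\one\{x<0\}\big)dx+e^{-A},
\]
which tends to $D_r$ as $A\to\infty$. Apply \eqref{eq:fine} to these rules, with $\Sigma=I$ and level $e^Aa/\tau$, to bound $R_n$ from above. Lemma~\ref{lemma:minimax} and Lemma~\ref{lemma:W}(b) give the matching lower bound. Hence
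\[
\log\frac{R_n}{W(s,0)}=\frac{r-p}{\tau^2}\{D_r+o(1)\}.
\]
Subtract this from \eqref{eq:fine}. By \eqref{eq:variational} and continuity, $c\zeta-\log\zeta+d-D_r\ge(1+\zeta+|\log\zeta|)/C$ for all $\zeta>0$. So the error term is of smaller order than the main term. Finally $\mathcal E_n\to0$ by part (i), so $\mathcal E_n\sim\log(\tilde\rho/R_n)$. This proves part (iii). \qed

\section{Lipschitz rules and stronger dependence}\label{app:complements}
We first justify the lower bound in the first row of Table~\ref{tab:compare}. Soft thresholding, and firm thresholding with slope at most $2$ as in \citet{JZ}, satisfy $|\hat\mu_i|\le2(|y_i|-\hat t)_+$. Let $\lfloor k\rfloor$ means equal $\tau$ and the rest zero. We have $\underline t\ge\tau-o(1)$, and $P(\hat t<\underline t)=o(\tau^{-2})$ by \eqref{eq:overshoot}. When $\hat t\ge\underline t$, each signal incurs loss at least $(\tau-2|z_i|-1)_+^2$. The risk is therefore at least $k\{\tau^2-O(\tau)\}$. On the other hand, \eqref{eq:Rcoarse} and Lemma~\ref{lemma:W}(a) give $R_n=k\{\tau^2-(2+o(1))a\tau\}$. The excess is thus at least $(2+o(1))ka\tau$.

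To prove \eqref{eq:sharp}, take $\mu=\mu^w$ with $w=(1-\epsilon)\tau$, and let $\Lambda=\lceil\beta k\rceil$. Group all but at most $\Lambda$ of the zero entries into blocks of size $\Lambda$. Make the noise identical within each block and otherwise independent. The largest eigenvalue of $\Sigma$ is then $\Lambda$.

If the common value in a block exceeds $t_\Lambda$ in absolute value, then $\hat t\le t_\Lambda$. By (R2) and \eqref{eq:null}, the expected loss on the blocks is at least $(c-o(1))q\beta k\tau^r$. The bound \eqref{eq:overshoot} did not use $\Lambda=o(k)$, and it gives $P(\hat k\ge k\tau)\to0$. Since $t_{k\tau}\sim\tau$, each non-zero entry is estimated by zero with probability $1-o(1)$. These entries add $(1-o(1))M(w)$ to the risk. Letting $\epsilon\to0$ slowly with $n$ and dividing by $R_n\sim k\tau^r/u$ gives \eqref{eq:sharp}.

\end{document}
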